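# What a Cache Is Worth in Vertical Federated Learning: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), two parties train one model by exchanging per-instance activations and derivatives over a slow link. Systems such as CELU-VFL keep old statistics in a workset and reuse them for local updates. We ask how much communication a workset of a given size can save, and answer this up to logarithmic factors.

Consider smooth non-convex training on $N\le\varepsilon^{-2}$ instances, with initial optimality gap $\Delta$ and a workset holding $W\ge1$ epochs of statistics. Reaching an $\varepsilon$-stationary point takes
$$\widetilde\Theta\Big(\frac{\Delta}{\varepsilon^2}\sqrt{\frac{N}{\min\{W,W^*\}}}\Big)\ \text{bits},\qquad W^*=\min\{N,(N\varepsilon^2)^{-1/3}\}.$$
Thus a cache smaller than one epoch gives no worst-case gain over variance reduction, a larger cache gains a factor $\sqrt W$, and the gain stops at $W^*$. The upper bound uses stale statistics as a basis for predicting fresh ones. The lower bound allows arbitrary randomized protocols, messages and cache contents, provided that each party accesses its own model by evaluating it.

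## 1 Introduction

In VFL, Party A holds some features of each instance, and Party B holds the other features and the label. Party A has parameters $x$ and computes an activation $a_k(x)$ for instance $k$. Party B has parameters $y$, covering its bottom model and the top model, and computes the loss. The objective is
$$F(x,y)=r(x)+\frac1N\sum_{k=1}^N\ell_k(a_k(x),y),\tag{1}$$
where $r$ collects any terms known to Party A alone. The goal is a point with $\|\nabla F\|\le\varepsilon$.

**(Communication Cost)** The gradient of one instance costs one activation sent forward and one derivative sent back. Stochastic gradient descent therefore sends $O(\varepsilon^{-4})$ numbers [1]. Variance reduction lowers this to $O(\sqrt N\varepsilon^{-2})$ when $N\le\varepsilon^{-2}$, and it needs no per-instance cache [2, 3].

**(Motivation)** FedBCD [4] reuses the latest statistics for several local steps. CELU-VFL, by Fu et al. [5], keeps a whole workset of them and reports large speedups. Its analysis treats a cached batch as a uniform sample and assumes a lower bound on the cosine between stale and fresh gradients. The workset size appears explicitly only in a factor between one and two.

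This leaves the central questions open. Can a cache provably beat the best cache-free methods? How does the benefit grow with its size, and where does it stop?

**(Summary of Contributions)**

- We give SPAN-VFL, which uses a workset of $W\le W^*$ epochs and sends $\widetilde O(\Delta\varepsilon^{-2}\sqrt{N/W})$ bits. It needs no assumption on the quality of stale gradients. At $W=W^*$ the cost is $\widetilde O(\Delta\max\{\varepsilon^{-2},N^{2/3}\varepsilon^{-5/3}\})$. To our knowledge, this is the first polynomial improvement over variance reduction obtained by caching in non-convex VFL.
- We prove a matching lower bound for every cache size, including unlimited memory. No choice of replacement policy, instance weighting, compression or local optimizer improves the rate by more than logarithmic factors.

## 2 Preliminaries

### 2.1 Vertical Federated Learning

We take activations to be scalars. Any fixed activation dimension changes only constants. Write $\delta_k(z,y)=\partial_z\ell_k(z,y)$ for the backward derivative, and $d_A$ for the dimension of $x$.

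A *table* is a vector with one entry per instance. Tables carry the inner product $\langle u,v\rangle_N=\frac1N\sum_ku_kv_k$ and its norm $\|\cdot\|_N$. We write $a(x)=(a_k(x))_k$ and $\delta(u,y)=(\delta_k(u_k,y))_k$.

Workset size is measured in tables, that is, in epochs. A cache of $W'$ mini-batches of size $B$ amounts to $W'B/N$ epochs.

### 2.2 Protocols with Local Updates

A protocol consists of local phases separated by the transmission of single bits. The parties share a random tape. At the end, Party A outputs $x$ and Party B outputs $y$.

In a local phase, a party may perform any computation with any amount of scratch space. It may also evaluate its own functions and their derivatives at arbitrary points. Party A's functions are $r$ and the $a_k$, and Party B's are the $\ell_k$. These evaluations are the only access to the problem, and $Q$ bounds their total number.

The protocol has *memory* $S$ if Party A carries at most $S$ bits from one local phase to the next. This includes its model and its cache. The lower bound places no limit on Party B's memory.

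## 3 SPAN-VFL

The method uses the following quantities.

- $W$: the workset size, an integer in $[1,W^*]$.
- $\eta$: the largest distance a party moves in one round.
- $R$: the maximum number of local updates per round.
- $E$: the largest power of two not exceeding $\sqrt{NW}$. We put $J=\log_2(2E)$.
- For each power of two $m<E$, called a *level*,
$$w_m=\min\{m,W\},\qquad \tau_m=\frac{m\eta}{\sqrt{w_m}},\qquad B_m=\Big\lceil \frac{Jm^2}{w_m}\Big\rceil .$$

### 3.1 Overview

At round $t$ the true statistics are $a_t=a(x_t)$ and $\delta_t=\delta(a_t,y_t)$. The parties share predictions $\hat a_t$ and $\tilde\delta_t$ of these tables. Each party also keeps a vector, $h_t^A$ or $h_t^B$, that corrects its gradient for the prediction error. Local updates are made on the surrogates
$$\varphi_A(x)=r(x)+\langle\tilde\delta_t,a(x)\rangle_N+\langle h^A_t,x\rangle,\qquad
\varphi_B(y)=\frac1N\sum_k\ell_k(\hat a_{t,k},y)+\langle h^B_t,y\rangle .$$
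As in [4, 5], these combine cached statistics with a fresh pass through the local model.

**Algorithm 1.** Start from $(x_0,y_0)=(0,0)$. In round $t=0,1,\dots$:

1. If $E$ divides $t$, exchange the full tables. Set $\hat a_t=a_t$, $\tilde\delta_t=\delta_t$ and $h_t=0$.
2. Otherwise, let $m$ be the largest power of two dividing $t$, and call $p=t-m$ the *parent* of $t$.
   - Set $\hat a_t=\hat a_p+\mathrm{Send}_{A,m}(a_t-a_p,\ \tau_m)$.
   - Set $\tilde\delta_t=\tilde\delta_p+\mathrm{Send}_{B,m}(\delta(\hat a_t,y_t)-\delta(\hat a_p,y_p),\ 12\tau_m)$.
   - Update $h_t=(h^A_t,h^B_t)$ by (2) below.
3. Each party takes up to $R$ normalized gradient steps of length $\eta/R$ on its surrogate. It stops early if the surrogate gradient has norm at most $\varepsilon/4$. The result is $(x_{t+1},y_{t+1})$.

Following parents from $t$ reaches a multiple of $E$, using each level at most once. Only these ancestors and $t$ itself can be needed later, so at most $J$ snapshots are stored.

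### 3.2 Span-Based Workset

For each sender and each level, both parties keep a list of tables. All lists are emptied every $\lceil1/\eta\rceil$ rounds.

**Procedure $\mathrm{Send}(u,\tau)$.** If $u$ is farther than $\tau$ from the span of the list, the sender transmits $u$ and both parties append it. The sender then transmits the coordinates of the orthogonal projection of $u$ onto the span, in the Gram–Schmidt basis of the list. The procedure returns this projection, which is within $\tau$ of $u$.

***Discussion.*** A stale table can be useful even when it is far from the fresh one, because it supplies a direction in which the statistics move. A Jacobian with bounded rows has few directions of fast movement, and smoothness limits how quickly new ones appear. Lemma 3 makes this precise.

### 3.3 Sampled Correction

The gradient error that the predictions cause on instance $k$ is
$$c_{t,k}=\Big((\delta_{t,k}-\tilde\delta_{t,k})\nabla a_k(x_t),\ \ \nabla_y\ell_k(a_{t,k},y_t)-\nabla_y\ell_k(\hat a_{t,k},y_t)\Big).$$
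The parties draw a batch $\mathcal B_t$ of $B_m$ independent uniform instances. They exchange the true statistics of these instances for rounds $t$ and $p$. Each then computes its own half of
$$h_t=h_p+\frac1{B_m}\sum_{k\in\mathcal B_t}(c_{t,k}-c_{p,k}).\tag{2}$$

***Discussion.*** Over $m$ rounds the statistics move by about $m\eta$, so estimating their effect to accuracy $\eta$ would take about $m^2$ samples. The workset shrinks the unexplained movement to $O(\tau_m)$, which divides the batch size by $w_m$.

## 4 Analysis

### 4.1 Convergence Analysis

**Assumption 1.** For some $L\ge1$ and every $k$:

1. (Bottom model) $a_k$ is bounded by 1 in absolute value, is 1-Lipschitz, and has a 1-Lipschitz gradient.
2. (Backward derivative) $\delta_k$ has the same three properties as a function of $(z,y)$.
3. (Local smoothness) $r$ and each $\ell_k(z,\cdot)$ have $L$-Lipschitz gradients.
4. (Initial gap) $F(0,0)-\inf F\le\Delta$.

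Condition 2 bounds those third derivatives of the loss that involve the activation. It is stronger than the smoothness assumed in [5].

**Theorem 1.** *Let Assumption 1 hold, with $N\le\varepsilon^{-2}$, $\Delta\ge\varepsilon$ and $1\le W\le W^*$. Set $R=\lceil L\rceil$ and $\eta=c\varepsilon$ for a small absolute constant $c$, and let $T=\lceil100\Delta/(\varepsilon\eta)\rceil$. For $t$ uniform in $\{1,\dots,T\}$, Algorithm 1 satisfies $\|\nabla F(x_t,y_t)\|\le\varepsilon$ with probability at least $3/4$. It sends*
$$O\Big(\frac{\Delta}{\varepsilon^2}\sqrt{\frac NW}\,\log^3\frac{2N}{\varepsilon}\Big)$$
*bits, has memory $\widetilde O(d_A+WN)$, and makes $\widetilde O(NL\Delta/\varepsilon^2)$ evaluations.*

***Remark.*** Local updates and the workset do different jobs. The $R$ local updates make communication independent of $L$. The workset supplies the factor $\sqrt W$.

### 4.2 Lower Bound

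**Theorem 2.** *There are absolute constants $c,C_0>0$ for which the following holds. Let $\Lambda=\ln(2QN(1+\Delta)/\varepsilon)$, and suppose that*
$$C_0\Lambda\le N\le\frac{\varepsilon^{-2}}{(C_0\Lambda)^3},\qquad \Delta\ge C_0\varepsilon .$$
*Consider a protocol with memory $S$ and at most $Q$ evaluations. Suppose it finds an $\varepsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumption 1 with $L=1$ and $d_A\le N$. Then, with $W=\max\{1,S/N\}$, its worst-case communication is at least*
$$\frac{c}{\sqrt\Lambda}\cdot\frac{\Delta}{\varepsilon^2}\sqrt{\frac{N}{\min\{W,W^*\}}}\quad\text{bits}.$$

In the hard problem, each stage of training requires Party A to evaluate its model near a string of about $N/2$ bits held by Party B. The strings are needed in a fixed order, so Party A must either store them or receive them again. Using $K$ different strings makes each stage $\sqrt K$ times longer, because the Jacobian bound is shared among them. This produces the square root.

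***Remark.*** The number of evaluations enters only through its logarithm. Since the hard problem has $d_A\le N$, exempting the model's storage from $S$ changes only logarithmic factors.

## 5 Comparison of the Rates

The table lists the cost for $\Delta=L=1$, without logarithmic factors.

| Method | Workset in epochs | Bits |
|---|---|---|
| Stochastic gradient descent | none | $\varepsilon^{-4}$ |
| Full-batch gradient descent | none | $N\varepsilon^{-2}$ |
| Variance reduction | none | $\sqrt N\varepsilon^{-2}$ |
| Optimal protocol | at most 1 | $\sqrt N\varepsilon^{-2}$ |
| Optimal protocol | $1\le W\le W^*$ | $\sqrt{N/W}\,\varepsilon^{-2}$ |
| Optimal protocol | at least $W^*$ | $\max\{\varepsilon^{-2},N^{2/3}\varepsilon^{-5/3}\}$ |

***Impact of the workset.*** For $N=1/\varepsilon$, caching improves the rate from $\varepsilon^{-5/2}$ to $\varepsilon^{-7/3}$. For $N\le\varepsilon^{-1/2}$, it removes the polynomial dependence on $N$.

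***Impact of curvature.*** Suppose that $a_k$ and $\delta_k$ are 1-Lipschitz, are bounded by $1/\kappa$, and have $\kappa$-Lipschitz gradients. Multiply parameters and activations by $\kappa$, and the objective by $\kappa^2$. This restores Assumption 1 with accuracy $\kappa\varepsilon$ and gap $\kappa^2\Delta$.

Applying both theorems to the rescaled problem gives the same law with $W^*=\min\{N,(N\kappa^2\varepsilon^2)^{-1/3}\}$. Models closer to linear therefore benefit from larger caches.

## 6 Related Works

***Communication-efficient VFL.*** Local updates with stale statistics are studied in [4, 5]. AQ-SGD [6] and EF-VFL [7] store one surrogate per instance and compress its changes. The guarantee of [7] with full batches and top-$k$ compression amounts to order $N\varepsilon^{-2}$ numbers. Compressed methods for convex VFL appear in [8, 9], and batch reuse in convex stochastic optimization is analyzed in [10].

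***Variance reduction and prediction.*** Update (2) is a recursive gradient estimator [2] arranged on a binary tree, as in [11, 12, 13]. The insertion rule is the approximate linear dependence test of [14]. Low-rank structure in past updates has also been used for compression in horizontal federated learning [15]. Our additions are the worst-case bound on insertions along a non-convex trajectory, and its use in both directions across a nonlinear top model.

***Lower bounds.*** Round lower bounds for partitioned variables are known for convex and saddle-point problems under span restrictions [16, 17]. They do not involve memory. Our proof hides successive stages in the manner of [18]. It then uses the segment method from time–space and communication–space tradeoffs [19, 20], with evaluation points acting as outputs, as in [21]. The resulting law resembles that of Hong and Kung for matrix multiplication [22].

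## 7 Conclusion

A workset of $W$ epochs reduces the optimal communication of non-convex VFL by a factor $\sqrt{\min\{W,W^*\}}$, up to logarithms. This is a worst-case statement, and it does not rule out gains from small caches on particular data. SPAN-VFL makes full local passes over the data, and we have not tested it experimentally. It remains open whether the lower bound persists when parties can inspect their local functions without evaluating them.

## A Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line.

### A.1 The Upper Bound

We first work with exact real numbers and treat rounding at the end. The first lemma limits the number of directions in which a table can move quickly.

**Lemma 3.** *Let $G$ map parameters to tables. Suppose each $\nabla G_k$ has norm at most $\beta$ and is $\beta$-Lipschitz. For any points $\theta_1,\dots,\theta_q$ and orthonormal tables $\omega_1,\dots,\omega_q$,*
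$$\sum_{j=1}^q\big\|\nabla\langle\omega_j,G\rangle_N(\theta_j)\big\|^2\le\beta^2\Big(1+2\sum_{j=2}^q\|\theta_j-\theta_{j-1}\|\Big).$$

*Proof.* Let $D_j$ be the derivative of $G$ at $\theta_j$. Its squared Hilbert–Schmidt norm is $\frac1N\sum_k\|\nabla G_k(\theta_j)\|^2\le\beta^2$. Likewise $\|D_j-D_{j-1}\|_{HS}\le\beta\|\theta_j-\theta_{j-1}\|$.

Let $P_j$ project onto the span of $\omega_1,\dots,\omega_j$, with $P_0=0$. The $j$-th summand equals $\|P_jD_j\|_{HS}^2-\|P_{j-1}D_j\|_{HS}^2$. For $j\ge2$,
$$\|P_{j-1}D_j\|_{HS}^2\ge\|P_{j-1}D_{j-1}\|_{HS}^2-2\beta^2\|\theta_j-\theta_{j-1}\|.$$
The sum now telescopes, and $\|P_qD_q\|_{HS}^2\le\beta^2$. ∎

Define
$$e_t=a_t-\hat a_t,\qquad f_t=\delta_t-\tilde\delta_t,\qquad \xi_t=\Big\|h_t-\frac1N\sum_kc_{t,k}\Big\|.$$

**Lemma 4.** *In every round, $\|e_t\|_N,\|f_t\|_N\le C/\sqrt W$ and $\mathbb E\xi_t^2\le C\eta^2$. Every level-$m$ list always has at most $Cw_m$ tables.*

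*Proof.* Since $W\le W^*$ and $N\varepsilon^2\le1$, both $W$ and $E$ are at most $\sqrt{NW}\le1/\varepsilon\le1/\eta$. Summing over levels gives
$$\sum_m\tau_m\le4\eta\sqrt W+\frac{\eta E}{\sqrt W}\le\frac5{\sqrt W}.\tag{3}$$

For $G\in\{\delta_k,\nabla_y\ell_k\}$, the derivative $\partial_zG$ is a block of $\nabla\delta_k$. It is therefore bounded by 1 and 1-Lipschitz. Put
$$D_G(z,e,y)=G(z,y)-G(z-e,y)=\int_0^e\partial_zG(z-s,y)\,ds.$$
Then
$$\|D_G(z,e,y)-D_G(z',e',y')\|\le|e-e'|+|e'|\big(|z-z'|+\|y-y'\|\big).\tag{4}$$

**Claim 1.** *If $t$ has level $m$ and parent $p$, then $\|e_t-e_p\|_N\le\tau_m$ and $\|f_t-f_p\|_N\le23\tau_m$. Moreover, $\|e_t\|_N\le5/\sqrt W$ and $\|f_t\|_N\le115/\sqrt W$.*

The first inequality is the guarantee of Send. Summing it over the ancestors and using (3) bounds $\|e_t\|_N$.

Between rounds $p$ and $t$, both $y$ and every $a_k$ move by at most $m\eta$. So (4) with $G=\delta_k$ gives
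$$\big\|(\delta_t-\delta_p)-(\delta(\hat a_t,y_t)-\delta(\hat a_p,y_p))\big\|_N\le\tau_m+\frac{10m\eta}{\sqrt W}\le11\tau_m.\tag{5}$$
Adding the tolerance $12\tau_m$ bounds $\|f_t-f_p\|_N$. Another use of (3) bounds $\|f_t\|_N$.

**Claim 2.** $\mathbb E\xi_t^2\le C\eta^2$.

By the smoothness of $a_k$, and by (4) with $G=\nabla_y\ell_k$,
$$\|c_{t,k}-c_{p,k}\|\le|f_{t,k}-f_{p,k}|+m\eta|f_{p,k}|+|e_{t,k}-e_{p,k}|+2m\eta|e_{p,k}|.$$
By Claim 1, the mean square of this over $k$ is at most $C\tau_m^2$. Given the history before $\mathcal B_t$ is drawn, the sampling error in (2) thus has mean zero and second moment at most $C\tau_m^2/B_m\le C\eta^2/J$.

The error of $h_t$ is a sum of at most $J$ such errors from distinct rounds. They are orthogonal in expectation, which proves the claim.

**Claim 3.** *A level-$m$ list receives at most $Cw_m$ tables between two resets.*

Let $G(x,y)=a(x)$ if the sender is Party A, and $G(x,y)=\delta(a(x),y)$ otherwise. Both satisfy the hypothesis of Lemma 3 with $\beta=2$.

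Suppose a table $u$ is inserted in round $t$, and let $\omega$ be the new Gram–Schmidt vector. Then $\langle\omega,u\rangle_N$ exceeds the tolerance. Using (5) if the sender is Party B, we get
$$\langle\omega,G(x_t,y_t)-G(x_p,y_p)\rangle_N\ge\tau_m.$$
The polygon through the iterates from round $p$ to round $t$ has length at most $2m\eta$. It therefore contains a point where $\|\nabla\langle\omega,G\rangle_N\|\ge1/(2\sqrt{w_m})$.

The intervals $[p,t]$ of one level are disjoint. Those used between two resets lie within $\lceil1/\eta\rceil+E\le3/\eta$ rounds. So the chosen points occur in order on a polygon of length at most 6. If there are $q$ insertions, Lemma 3 gives $q/(4w_m)\le52$. This proves Claim 3 and the lemma. ∎

**Proof of Theorem 1.**

*Convergence.* Let $\|x-x_t\|\le\eta$ and $\|y-y_t\|\le\eta$. We have
$$\nabla_xF(x,y)-\nabla\varphi_A(x)=\frac1N\sum_k\big(\delta_k(a_k(x),y)-\tilde\delta_{t,k}\big)\nabla a_k(x)-h^A_t,$$
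$$\nabla_yF(x,y)-\nabla\varphi_B(y)=\frac1N\sum_k\big(\nabla_y\ell_k(a_k(x),y)-\nabla_y\ell_k(\hat a_{t,k},y)\big)-h^B_t.$$
The $k$-th summands differ from the two halves of $c_{t,k}$ by at most $2\eta+\eta|f_{t,k}|$ and, by (4), $\eta+2\eta|e_{t,k}|$. By Lemma 4, both displayed vectors have norm at most $\xi_t+C\eta$.

The surrogates are $(L+C)$-smooth, so their gradients change by at most $C\eta$ within one local step. Traverse Party A's steps first and Party B's steps second. If $\eta/\varepsilon$ is small enough, the directional derivative of $F$ along every step is at most
$$-\varepsilon/4+C\eta+\xi_t\le-\varepsilon/8+\xi_t.$$

Call a round *full* if some party takes all $R$ steps. Then
$$F(x_{t+1},y_{t+1})\le F(x_t,y_t)-\frac{\varepsilon\eta}8\mathbf 1[\text{round }t\text{ is full}]+2\eta\xi_t.$$
By Lemma 4, we may choose $\eta/\varepsilon$ so small that $\mathbb E\xi_t\le\varepsilon/200$. Summing over $t$ shows that a uniformly random round is full with probability at most $8\Delta/(\varepsilon\eta T)+0.08\le0.16$. Also, $\xi_t>\varepsilon/8$ has probability at most $0.04$.

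Outside these two events, both parties stop early, and
$$\|\nabla F(x_{t+1},y_{t+1})\|\le2(\varepsilon/4+C\eta+\xi_t)\le\varepsilon.$$

*Communication.* We count transmitted numbers, using $T\eta\ge1$ and $T\ge E$.

- Full exchanges cost $O(NT/E)=O(T\sqrt{N/W})$.
- Level $m$ occurs at most $T/m$ times and costs $O(w_m+B_m)$ each time, excluding insertions. The sum over levels is $O(TJ(J+E/W))=O(TJ^2\sqrt{N/W})$, since $W\le N$.
- There are $O(T\eta)$ periods between resets, each with $O(JW)$ insertions. These cost $O(TJ\varepsilon NW)$. Since $W^{3/2}\le1/(\varepsilon\sqrt N)$, this is $O(TJ\sqrt{N/W})$.

As $J\le\log_2(2N)$, the total is $O(T\sqrt{N/W}\log^2(2N))$ numbers. Party A stores $O(J(d_A+WN))$ numbers, including message buffers. A round uses $O(N(R+J))$ evaluations.

*Rounding.* Round every table before it is stored or passed to Send, and round every transmitted scalar, to a grid of width $\eta/(C'NJ)$ for a large constant $C'$. Both parties then hold identical lists and predictions. Round the stored $h_t$ to the same accuracy in norm.

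Each table update and each update (2) acquires an additional error $O(\eta/(C'J))$. These errors accumulate over at most $J$ ancestors. Since $\tau_m\ge\eta$, Claims 1–3 persist with different constants.

Finally, round each local step toward zero on a grid fine enough to alter it by at most 1% of its length. The slack in the descent estimate absorbs this. Transmitted numbers now need $O(\log(2N/\varepsilon))$ bits, and stored numbers need logarithmically many bits in all the parameters. ∎

### A.2 The Lower Bound

We choose large absolute constants in the order $\Gamma$, $C_1$, $C_0$. The generic constant $C$ does not depend on them.

***Parameters.*** Put $n=\lfloor N/2\rfloor$, $\mu=\lceil20\Lambda\rceil$, and
$$K^*=\min\{n,\lceil(N\varepsilon^2)^{-1/3}\rceil\},\qquad K=\min\{K^*,\max\{\mu,\lceil8S/n\rceil\}\},$$
$$s=C_1\varepsilon\sqrt{NK},\qquad H=\Big\lfloor\frac{\Delta}{C_1\varepsilon s}\Big\rfloor.$$
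Here $H$ is the number of stages and $s$ is the length scale of one stage. The hypotheses of Theorem 2 give $\mu\le K\le n$, $s\le1$ and $Ks\le3C_1$. Since $\Delta\ge C_0\varepsilon$, they also give $H\ge2K$.

***Auxiliary functions.*** We use three smooth radial maps, whose first and second derivatives are bounded independently of dimension.

- A bump $\chi$ with values in $[0,1]$, equal to 1 for $\|w\|\le1/8$ and to 0 for $\|w\|\ge1/4$.
- A bounded profile $\psi\ge0$, nonincreasing in $\|w\|$ and zero for $\|w\|\ge1/2$, with $\|\nabla\psi\|\ge1$ for $1/8\le\|w\|\le1/4$.
- A clipping map $\rho$, equal to the identity for $\|w\|\le4$, with $\|\rho(w)\|\le\min\{\|w\|,5\}$ and $\|D\rho\|\le1$.

Write $\bar w=\rho(sw)/s$. Define two *links* that pull $w$ toward a target $b$:
$$U(w;b)=\tfrac12\|w\|^2-\langle\rho(w),b\rangle,\qquad \bar U(w;b)=\tfrac12\|w\|^2-\langle\bar w,b\rangle.$$
Suppose the $w$-gradient of either link has norm $\alpha$. Then
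$$\|w\|\le\|b\|+\alpha,\qquad\text{and}\qquad\|w-b\|=\alpha\ \text{ if }\|b\|\le3,\ \alpha\le1.\tag{6}$$
The second statement holds because clipping is inactive for $\|w\|\le4$.

***Passwords and keys.*** Fix $\pi_0\in\{\pm\mu^{-1/2}\}^\mu$. Draw *passwords* $\pi_1,\dots,\pi_H$ independently and uniformly from the same set. Independently of these, draw uniform *keys* $V_j\in\{\pm n^{-1/2}\}^n$. We also define unit vectors $\nu_j\in\mathbb R^K$ and an $n\times K$ matrix $M(\lambda)$ for $\lambda\in\mathbb R$. There are three cases.

- **Case I: $K<K^*$.** There are $K$ independent keys, repeated with period $K$. The vector $\nu_j$ is the standard basis vector with index $j$ modulo $K$, and $M=[V_1,\dots,V_K]$.
- **Case II: $K=K^*<n$.** All $H$ keys are independent, and $\nu_j$ is as in Case I. We set $M(\lambda)=\sum_{j=1}^H\chi((\lambda-j)/K)V_j\nu_j^\top$. In this case $Ks\ge1$.
- **Case III: $K=n$.** All $H$ keys are independent, $\nu_j=V_j$, and $M=I$.

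In every case $M(\lambda)\nu_j=V_j$ when $|\lambda-j|\le1/8$, and each row of $M$ has norm at most $\sqrt{K/n}$.

For any fixed point $w$, the event $\|\pi_j-w\|\le1/2$ forces $\langle\pi_j,w/\|w\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality,
$$\Pr[\|\pi_j-w\|\le1/2]\le e^{-3\mu/8}\qquad(j\ge1).\tag{7}$$
An $n\times K$ matrix of independent signs with $K\le n$ has operator norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [23, Theorem 4.4.5].

Take a union bound over pairs of passwords and over windows of $K$ consecutive keys. With probability at least $0.99$, the passwords are more than $1/2$ apart, and $\|M(\lambda)\|,\|M'(\lambda)\|\le C$ for all $\lambda$. Call such a draw *good*.

***The objective.*** Party B owns slots $u_1,\dots,u_H\in\mathbb R^\mu$, a pointer $\lambda\in\mathbb R$, a request $v\in\mathbb R^{K+\mu}$, and a reply $q\in\mathbb R^\mu$. Party A owns an address $g\in\mathbb R^{n+\mu}$ and an answer $o\in\mathbb R^\mu$. Thus $d_A=n+2\mu\le N$.

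Put $\chi_j=\chi(u_j-\pi_j)$, with $\chi_0=1$ and $\chi_{H+1}=0$. With all sums over $1\le j\le H$, define
$$\begin{aligned}
\Psi={}&-\Gamma^6\sum_j\psi(u_j-\pi_j)\\
&+\Gamma^5\sqrt{1+\Big(\lambda-1-\sum_j\chi_j\Big)^2+\Big(\sum_j\chi_j(1-\chi_j)\Big)^2}\\
&+\Gamma^4\,U\Big(v;\ \sum_j\chi(\lambda-j)\,(\nu_j,\chi_{j-1}\pi_{j-1})\Big)\\
&+\Gamma^3\,\bar U\big(g;\ \mathrm{diag}(M(\lambda),I_\mu)\,\bar v\big)\\
&+\Gamma^2\,U\Big(o;\ \sum_j\chi\big(g-(V_j,\pi_{j-1})\big)\pi_j\Big)\\
&+\Gamma\,\bar U(q;\bar o)\\
&+\sum_jU\big(u_j;\ \chi_{j+1}\pi_j+(1-\chi_{j+1})\chi(\lambda-j)\rho(q)\big).
\end{aligned}$$
The training objective is $F(\theta)=\Gamma\varepsilon s\,\Psi(\theta/s)$. Its $\varepsilon$-stationary points correspond to points with $\|\nabla\Psi\|\le1/\Gamma$. We describe all points in the coordinates of $\Psi$.

Call slot $j$ *filled* if $\|u_j-\pi_j\|<1/8$. The pointer selects the next unfilled slot, and the links carry its key and the previous password to Party A. The bump centered at $(V_j,\pi_{j-1})$, which we call *lock $j$*, supplies the next password. The remaining links carry it back to the slot.

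**Lemma 5.** *For a good draw, every point with $\|\nabla\Psi\|\le1/\Gamma$ has all slots filled.*

*Proof.* We use three claims.

**Claim 4.** *The links for $v,g,o,q$ have gradients of norm at most $C/\Gamma$ in their first arguments, and these four vectors have norm at most $C$.*

Denote these gradient norms by $\alpha_v,\alpha_g,\alpha_o,\alpha_q$. The corresponding partial derivatives of $\Psi$ give
$$\alpha_q\le\frac C\Gamma,\qquad\alpha_o\le\frac{\|q\|+1}\Gamma,\qquad\alpha_g\le\frac C\Gamma,\qquad\alpha_v\le\frac{C(\|g\|+1)}\Gamma.$$
By (6),
$$\|q\|\le\|o\|+\alpha_q,\quad\|o\|\le1+\alpha_o,\quad\|g\|\le C\|v\|+\alpha_g,\quad\|v\|\le2+\alpha_v.$$
For large $\Gamma$, these inequalities together imply the claim.

**Claim 5.** *Each $\chi_j$ is locally constant, equal to 1 on filled slots and to 0 on the others. If $i-1$ slots are filled, then $|\lambda-i|\le C/\Gamma$.*

Suppose $1/8\le\|u_j-\pi_j\|\le1/4$. The first line of $\Psi$ then contributes a $u_j$-gradient of norm at least $\Gamma^6$. All other lines contribute at most $C\Gamma^5$, which contradicts the hypothesis. This proves the first statement.

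The $\lambda$-derivative of the second line is now $\Gamma^5(\lambda-i)/\sqrt{1+(\lambda-i)^2}$. By Claim 4, the other lines contribute at most $C\Gamma^4$. This proves the second statement.

**Claim 6.** *If the target $b_j$ of slot $j$, in the last line of $\Psi$, satisfies $\|b_j-\pi_j\|\le1/100$, then the slot is filled.*

By Claim 5 and the monotonicity of $\psi$, there is $\gamma\ge0$ with
$$\nabla_{u_j}\Psi=u_j-D\rho(u_j)^\top b_j+\gamma(u_j-\pi_j).$$
Hence $(1+\gamma)\|u_j\|\le\|b_j\|+\gamma+1/\Gamma$. So $\|u_j\|\le2$ and $D\rho(u_j)=I$. The same identity then gives $(1+\gamma)\|u_j-\pi_j\|\le1/100+1/\Gamma$, proving the claim.

If slot $j+1$ is filled, then $b_j=\pi_j$, so slot $j$ is filled. The filled slots are therefore exactly $1,\dots,i-1$.

Suppose $i\le H$. By Claim 5, the target of $v$ is $(\nu_i,\pi_{i-1})$. Apply (6) and Claim 4 to the four links in turn. Up to errors of norm $C/\Gamma$,
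$$v\approx(\nu_i,\pi_{i-1}),\qquad g\approx(V_i,\pi_{i-1}),\qquad o\approx\pi_i,\qquad q\approx\pi_i.$$
Thus $b_i=q$ is within $1/100$ of $\pi_i$. By Claim 6, slot $i$ is filled, a contradiction. ∎

**Lemma 6.** *For a good draw, $F$ has the form (1) and satisfies Assumption 1 with $L=1$.*

*Proof.*

*Initial gap.* Only two terms involve both parties:
$$-\Gamma^3\langle\bar g,\mathrm{diag}(M,I)\bar v\rangle\qquad\text{and}\qquad-\Gamma\langle\bar q,\bar o\rangle.$$
For large $\Gamma$, the quadratic parts of the links dominate both. Hence $\Psi\ge-C\Gamma^6H$, while $\Psi(0)\le C\Gamma^5$. The gap of $F$ is at most $C\Gamma^7\varepsilon sH\le\Delta$.

*Local terms.* Let $r$ and $r_B$ be the parts of $F$ that involve only Party A and only Party B, respectively. We claim that the corresponding parts of $\Psi$ have Hessians of norm at most $C\Gamma^6$. Outside the second line this is immediate: in each sum, either the summands have disjoint supports, or each involves at most two consecutive slots.

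For the second line, let $Z=\sum_j\chi_j(1-\chi_j)$. The functions $\chi$ and $1-\chi$ are nonnegative with bounded Hessians, so $\|\nabla\chi\|^2\le C\chi(1-\chi)$. The two bracketed expressions thus have squared gradient norms at most $C(1+Z)$, and their Hessians are block diagonal and bounded. The outer function $(\alpha,Z)\mapsto\sqrt{1+\alpha^2+Z^2}$ has gradient norm at most 1 and Hessian norm at most $1/\max\{1,Z\}$. The chain rule proves the claim.

After scaling, $r$ and $r_B$ have Hessians of norm at most $C\Gamma^7\varepsilon/s\le1/2$.

*Shared terms.* Expand the two shared terms of $F$ into $n+2\mu$ coordinate products. Assign each of the $n$ key coordinates to one instance. Divide each of the other $2\mu$ products equally among $\lfloor N/(4\mu)\rfloor$ further instances. Unused instances get $a_k=b_k=0$.

This writes the shared terms as $\frac1N\sum_ka_k(x)b_k(y)$. We take $a_k$ to be a small absolute constant times the relevant coordinate of $\rho(sg)$ or $\rho(so)$. The actual parameters are $sg$ and $so$, so condition 1 holds.

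For a key coordinate, $b_k$ is $O(N\Gamma^4\varepsilon/s)$ times the inner product of a row of $M(\lambda)$ with $\rho(sv)$. The matrix is constant except in Case II, where each derivative in the actual parameter $s\lambda$ costs a factor $O(1/(Ks))=O(1)$. So $b_k$ and its first two derivatives are bounded by
$$\frac{CN\Gamma^4\varepsilon}{s}\sqrt{\frac Kn}\le\frac{C\Gamma^4}{C_1}.$$
For the other coordinates the bound is $C\mu\Gamma^4\varepsilon/s\le C\Gamma^4/C_1$.

Set $\ell_k(z,y)=r_B(y)+\rho(z)b_k(y)$. This represents $F$, because $|a_k|\le1$. For large $C_1$ it satisfies conditions 2 and 3. ∎

It remains to bound the cost of filling the slots. We fix the random tape. We also enforce the protocol's resource limits on every draw, good or not, by halting it if it would exceed them. An evaluation by Party A *opens* lock $j$ if $\|g-(V_j,\pi_{j-1})\|\le1/4$.

**Lemma 7.** *With probability at least $0.99$, the following holds. If the output has slot $H$ filled, then all locks were opened, and their first openings occurred in the order $1,\dots,H$.*

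*Proof.* Treat Party B's output as one more evaluation. Consider a modified run with a counter $i$, initially zero. Evaluations are answered after setting $\psi(u_j-\pi_j)$ and $\chi_j$ to zero for $j>i$, and deleting the locks $j>i+1$. The counter increases when lock $i+1$ is opened.

While the counter equals $i$, the history of this run is determined by the keys and $\pi_0,\dots,\pi_i$. The later passwords therefore remain independent and uniform.

Call an evaluation *lucky* if, for some $j>i$, its slot $u_j$ or the last $\mu$ coordinates of its address lie within $1/2$ of $\pi_j$. By (7), a lucky evaluation occurs with probability at most $(Q+1)He^{-3\mu/8}\le0.01$.

If there is none, every deleted term vanishes near every evaluated point, so the modified run is the real run. In that case locks are first opened in order, and slot $H$ can be filled only if the counter has reached $H$. ∎

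Let $K'$ be the number of independent keys, so $K'=K$ in Case I and $K'=H$ otherwise. Cut the run into *segments* immediately after every $b$-th transmitted bit, where $b=\lfloor nK'/8\rfloor$. An evaluation by Party A *approaches* a key if the first $n$ coordinates of $g$ lie within $1/4$ of it.

**Lemma 8.** *With probability at least $0.99$, the following holds. In Case I, no segment approaches all keys. In Cases II and III, the first segment does not approach all keys.*

*Proof.* Fix the passwords. The answer to an evaluation by Party A then depends only on the keys it approaches.

Two possible keys within $1/4$ of the same point differ in at most $n/16$ coordinates. The binary entropy of $1/16$ is below $0.34$, so any point is within $1/4$ of at most $2^{0.34n}$ possible keys.

Suppose a segment of the kind in question approaches all keys. Record the following.

- Party A's state at the start of the segment. In Case I this takes $S\le nK'/8$ bits. For the first segment the state is fixed.
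- The transmitted bits and their directions. There are at most $4^{b+1}$ possibilities.
- For each key, the index within the segment of the first evaluation that approaches it, and its rank among the possible keys near that point. There are at most $(Q2^{0.34n})^{K'}$ possibilities.

From this record we can replay Party A's part of the segment. Each key is recovered when it is first approached, and no earlier answer depends on it. The record therefore determines all keys.

Since $N\ge C_0\Lambda$, the number of records is at most
$$2^{nK'(1/8+1/4+0.34)+2}\,Q^{K'}\le2^{0.8nK'}.$$
There are $2^{nK'}$ equally likely tuples of keys. So the probability is at most $2^{-nK'/5}\le0.01$. ∎

**Proof of Theorem 2.** Average over the random tape. By Lemma 6, the draw is good and the protocol succeeds with probability at least $0.99\cdot2/3$. Hence there is a successful run on a good draw for which the conclusions of Lemmas 7 and 8 both hold.

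By Lemma 5, its output has all slots filled. By Lemma 7, it opens all locks in order. Opening lock $j$ approaches $V_j$.

In Cases II and III, Lemma 8 shows that the run extends beyond the first segment. It therefore sends at least $b=\lfloor nH/8\rfloor$ bits.

In Case I, any $K$ consecutive locks involve all keys. By Lemma 8, each segment contains fewer than $K$ first openings. There are thus at least $H/K$ segments, and the run sends at least $(H/K-1)b$ bits.

Since $H\ge2K$, in every case the number of bits is at least
$$\frac{nH}{32}=\Omega\Big(\frac{\Delta}{\varepsilon^2}\sqrt{\frac NK}\Big).$$
Finally, $K\le C\Lambda\min\{W,W^*\}$, which proves the theorem. ∎
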